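# FULL STABILITY IN MINIMAX AND SEMI-INFINITE PROBLEMS WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the stationary points of an inequality-constrained minimax problem that are fully stable local minimizers for every $\mathcal C^2$-smooth parameterization. The maximum and the constraints are indexed by arbitrary compact subsets of a Euclidean space, and the data are $\mathcal C^2$-smooth jointly in the decision variable and the index. Multipliers may be nonunique, and active indices may be degenerate or nonisolated. The characterization is pointbased. It consists of the extended Mangasarian–Fromovitz condition, a strong second-order condition, and a Haar-type condition with multiplicities. Together these are also equivalent to Lipschitz continuity of the solution with respect to the $\mathcal C^1$-norm on a $\mathcal C^2$-neighborhood of the data. If only the first two hold, the solution is Hölder continuous with the sharp exponent $1/2$. The conditions are made explicit for finite index sets and for manifolds with boundary.

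## 1 Introduction

Full stability, due to Levy, Poliquin and Rockafellar [12], requires a local minimizer to stay locally unique and to move in a Lipschitzian way when the data are perturbed and the objective is tilted. Mordukhovich and Sarabi [16, Theorem 6.2] characterized this property for the problem
$$\text{minimize }\ \max\{\varphi_1(x),\dots,\varphi_m(x)\}\ \text{ over } x\in\mathbb R^n. \tag{1.1}$$
Their criterion is positive definiteness of the Hessian of the Lagrangian on a subspace. It is proved under a nondegeneracy assumption, which amounts to affine independence of the active gradients. Neither the assumption nor the criterion involves derivatives with respect to the parameter, so they give full stability for all $\mathcal C^2$-smooth parameterizations at once.

In this paper we characterize the latter property without nondegeneracy, and for the larger class of problems
$$\mathcal P(\varphi):\quad \text{minimize }\ \psi_\varphi(x):=\max_{y\in Y_0}\varphi(x,y)\quad\text{subject to }\ \varphi(x,y)\le0\ \text{ for all } y\in Y_1. \tag{1.2}$$
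Here $Y_0\ne\emptyset$ and $Y_1$ are arbitrary disjoint compact subsets of $\mathbb R^q$, and $\varphi$ is $\mathcal C^2$-smooth. This class contains continuous minimax problems and semi-infinite programs. Equality constraints and the conic model of [16] are not treated.

Much of the later theory concerns primal-dual stability and hence unique multipliers; see [1, 7, 15, 17]. When multipliers are nonunique, the conditions that yield Kojima's strong stability [11] need not give Lipschitz continuity, as Robinson's example [19] shows. A constant rank assumption restores it [13, 18] and leads to the neighborhood characterization of full stability in [14]. The recent criterion of Benko and Rockafellar [2] allows nonunique multipliers, but it contains a bound on graphical derivatives of the solution map itself. There is a reason for the neighborhood nature of these results: Klatte and Kummer [10] showed that Lipschitzian stability under canonical perturbations is not determined by derivatives of any fixed order at the reference point. We show that stability under all $\mathcal C^2$-smooth parameterizations is determined by the active set and derivatives of order two.

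For infinite index sets the classical tool is local reduction to finitely many smooth functions [8], which needs nondegenerate active indices. Without reduction, Rückmann [20] characterized Kojima's continuous stability under the extended Mangasarian–Fromovitz condition; see also [5]. Shapiro [21] gave sufficient conditions for Lipschitzian estimates of the distance to the unperturbed solution. For convex programs, Cánovas, Klatte, López and Parra [4] obtained Lipschitz continuity from an extended Nürnberger condition, which in our notation requires every multiplier to have at least $n+1$ atoms.

Our main result, Theorem 4.2, gives conditions that are both necessary and sufficient. Its new ingredient is a Haar-type condition in which an active index counts several times if a small perturbation can split it into several active indices. Sufficiency is proved by examining an optimal transport plan between two multipliers. Necessity is proved by finding an instability of Robinson's type near every problem that violates the condition.

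Section 2 fixes the setting. Section 3 characterizes stable uniqueness of minimizers, and Section 4 contains the main theorem. In Section 5 we calculate the conditions for standard index sets and return to (1.1).

## 2 Setting and Basic Tools

Put $Y:=Y_0\cup Y_1$. Fix a closed ball $X\subset\mathbb R^n$ centered at $\bar x$ and a closed ball $\Omega\subset\mathbb R^q$ with $Y\subset\operatorname{int}\Omega$. The data $\varphi$ range over $\mathcal C^2(X\times\Omega)$, and $\bar\varphi$ is the nominal function. We write $\|\cdot\|_j$ for the $\mathcal C^j$-norm. Convergence and closeness of functions refer to $\|\cdot\|_2$ unless another norm is named.

Fix a smooth function $\varepsilon$ on $\Omega$ that equals $1$ near $Y_0$ and $0$ near $Y_1$. On any Euclidean space, $\chi$ denotes a smooth function with values in $[0,1]$ that equals $1$ near the origin and is supported in the open ball of radius $1/2$.

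Let $M_\gamma(\varphi)$ and $m_\gamma(\varphi)$ be the solution set and the optimal value of $\mathcal P(\varphi)$ restricted to the closed ball $B_\gamma(\bar x)\subset X$.

**Definition 2.1 (full stability and stable uniqueness).** *A $\mathcal C^2$-smooth parameterization is a function $\Phi\in\mathcal C^2(X\times\Omega\times\mathbb R^d)$ with $\Phi(\cdot,\cdot,0)=\bar\varphi$. Put*
$$\varphi_{w,v}(x,y):=\Phi(x,y,w)-\varepsilon(y)\langle v,x\rangle .$$
*The point $\bar x$ is FULLY STABLE for $\Phi$ if, for some $\gamma>0$, we have $M_\gamma(\bar\varphi)=\{\bar x\}$ and both $M_\gamma(\varphi_{w,v})$ and $m_\gamma(\varphi_{w,v})$ are single-valued and Lipschitz continuous in $(w,v)$ near $(0,0)$.*

*The point $\bar x$ is STABLY UNIQUE if, for some $\gamma>0$, we have $M_\gamma(\bar\varphi)=\{\bar x\}$ and $M_\gamma(\varphi)$ is a singleton $\{x(\varphi)\}$ for all $\varphi$ near $\bar\varphi$.*

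The *slack* of $\varphi$ at $x$ is the function $\varphi(x,\cdot)-\psi_\varphi(x)\varepsilon$. It is nonpositive on $Y$ exactly when $x$ is feasible, and its zeros in $Y$ are the *active indices*. A *multiplier* at a feasible point $x$ is a finitely supported measure $\mu\ge0$ on the active indices such that
$$\int\nabla_x\varphi(x,\cdot)\,d\mu=0,\qquad \int\varepsilon\,d\mu=1. \tag{2.1}$$
If a multiplier exists, $x$ is called *stationary*. By Carathéodory's theorem there is then a multiplier with at most $n+1$ atoms.

Our standing assumption is that $\bar x$ is stationary for $\mathcal P(\bar\varphi)$. A nonzero reference tilt can be absorbed in $\bar\varphi$. Let $\bar\psi:=\psi_{\bar\varphi}(\bar x)$, let $g$ be the slack of $\bar\varphi$ at $\bar x$, and let $A$ be the set of active indices. Put
$$a(y):=\nabla_x\bar\varphi(\bar x,y),\quad \hat a(y):=(a(y),\varepsilon(y)),\quad H(y):=\nabla^2_{xx}\bar\varphi(\bar x,y),\quad C(y):=\nabla a(y)\in\mathbb R^{n\times q}.$$
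The extended Mangasarian–Fromovitz constraint qualification reads as follows.

**(EMFCQ)** There is $u_0\in\mathbb R^n$ with $\langle a(y),u_0\rangle<0$ for all $y\in A\cap Y_1$.

We first record its standard consequences; cf. [3].

**Lemma 2.2 (consequences of the constraint qualification).** *Under (EMFCQ) there is $R>0$ such that the following hold for $\varphi$ near $\bar\varphi$ and $x$ near $\bar x$.*

(i) *If $x$ is a local minimizer of $\mathcal P(\varphi)$, it is stationary. Every multiplier at $x$ has mass at most $R$.*

(ii) *If $x$ is stationary for $\mathcal P(\varphi)$ and $x'\in X$ is feasible for $\mathcal P(\varphi')$, then*
$$\psi_{\varphi'}(x')\ge\psi_\varphi(x)-R|x'-x|^2-R\|\varphi'-\varphi\|_0. \tag{2.2}$$

(iii) *If $M_\gamma(\bar\varphi)=\{\bar x\}$, then $M_\gamma(\varphi)$ is nonempty for $\varphi$ near $\bar\varphi$ and shrinks to $\bar x$ as $\varphi\to\bar\varphi$.*

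**Proof.** By compactness there is $c>0$ such that, for $(\varphi,x)$ near $(\bar\varphi,\bar x)$, we have $\langle\nabla_x\varphi(x,y),u_0\rangle\le-c$ at every active $y\in Y_1$. At a local minimizer the origin is a convex combination of active gradients, since otherwise separation gives a feasible descent direction. Pairing with $u_0$ shows that this combination charges $Y_0$, so it can be normalized to a multiplier. Pairing (2.1) with $u_0$ bounds the mass. This proves (i).

For a multiplier $\mu$ at $x$ we have $\psi_\varphi(x)=\int\varphi(x,\cdot)\,d\mu$ and $\psi_{\varphi'}(x')\ge\int\varphi'(x',\cdot)\,d\mu$. Taylor's formula and (2.1) give (ii) after enlarging $R$.

For small $s>0$ the point $\bar x+su_0$ satisfies the nominal constraints strictly, so it stays feasible for $\varphi$ near $\bar\varphi$. Hence $M_\gamma(\varphi)\neq\emptyset$ and $\limsup_{\varphi\to\bar\varphi}m_\gamma(\varphi)\le\bar\psi$. All cluster points of minimizers therefore lie in $M_\gamma(\bar\varphi)$, which proves (iii). $\triangle$

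The next fact is known for fully stable minimizers [12, Theorem 2.3]. We need it without Lipschitz continuity.

**Lemma 2.3 (stationary points are minimizers).** *Let (EMFCQ) hold and let $\bar x$ be stably unique. Then there is a neighborhood of $\bar x$ in which $x(\varphi)$ is the only stationary point of $\mathcal P(\varphi)$ for all $\varphi$ near $\bar\varphi$.*

**Proof.** Let $x$ be stationary for $\mathcal P(\varphi)$. Let $m(v)$ be the minimum of $\psi_\varphi(z)-\langle v,z-x\rangle$ over feasible $z\in B_\gamma(\bar x)$. There is $v_0>0$, independent of $\varphi$ near $\bar\varphi$, such that the minimizer $z(v)$ is unique for $|v|<v_0$. For such $v$ the concave function $m$ is differentiable, with gradient $x-z(v)$.

Let $v$ maximize $m(v)-|v|^2/(4R)$ over $\mathbb R^n$. Since $m(v)\le m(0)+|v|\,|x-x(\varphi)|$, we get $|v|\le4R|x-x(\varphi)|$. This is less than $v_0$ when $(\varphi,x)$ is near $(\bar\varphi,\bar x)$. Thus $v=2R(x-z)$ for $z:=z(v)$, and the minimality of $z$ gives
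$$\psi_\varphi(z)+2R|z-x|^2\le\psi_\varphi(x).$$
By (2.2) we have $z=x$. Hence $v=0$ and $x=x(\varphi)$. $\triangle$

**Lemma 2.4 (localization of the slack).** *Let $J\subset A$ be finite and $\delta>0$. For $y\in J$ let $f_y$ be a $\mathcal C^2$-smooth function near $y$ with the same second-order Taylor polynomial at $y$ as $g-\delta|\cdot-y|^2$. Then there is $g_\delta\in\mathcal C^2(\Omega)$ that equals $f_y$ near each $y\in J$, is negative on $Y\setminus J$, and satisfies $\|g_\delta-g\|_2\le c\delta$ with $c$ depending only on $J$.*

**Proof.** Take a smooth function $\theta$ that equals $|\cdot-y|^2$ near each $y\in J$ and is positive off $J$. Put
$$g_\delta:=g-\delta\theta+\sum_{y\in J}\chi\Big(\frac{\cdot-y}{r}\Big)(f_y-g+\delta\theta).$$
For small $r$ the sum has $\mathcal C^2$-norm at most $\delta$ and absolute value at most $\delta\theta/2$. $\triangle$

## 3 Second-Order Characterization of Stable Uniqueness

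An infinite family of functions has more curvature than its members; this is Kawasaki's envelope-like effect [9]. We measure the part of it that survives perturbation by limiting Hessians of a conjugate function, in the spirit of the quadratic bundles used in [7].

For $y\in A$ and $\delta>0$ put
$$T_{y,\delta}(z):=\langle\nabla g(y),z-y\rangle+\tfrac12\langle\nabla^2g(y)(z-y),z-y\rangle-\delta|z-y|^2 .$$
Choose $r>0$ so small that $T_{y,\delta}(z)\le-\frac\delta2|z-y|^2$ on $Y\cap B_r(y)$, and define
$$\sigma_{y,\delta}(p):=\max\big\{T_{y,\delta}(z)+\langle p,z-y\rangle\ \big|\ z\in Y\cap B_r(y)\big\}. \tag{3.1}$$
Maximizers satisfy $|z-y|\le2|p|/\delta$, so near the origin this convex function does not depend on $r$.

By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere. Its distributional Hessian is a positive semidefinite measure whose absolutely continuous part has the pointwise Hessian as its density [6, Sections 6.3 and 6.4]. Letting $\tilde p$ run over the points where the expansion exists, we define the *curvature* at $y$ by
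$$\kappa_{y,\delta}(p):=\liminf_{\tilde p\to0,\ p'\to p}\langle\nabla^2\sigma_{y,\delta}(\tilde p)p',p'\rangle,\qquad \kappa_y(p):=\sup_{\delta>0}\kappa_{y,\delta}(p)\in[0,\infty]. \tag{3.2}$$
It vanishes if $y$ is isolated in $Y$. Other cases are calculated in Section 5.

Call a multiplier $\mu$ at $\bar x$ *basic* if the vectors $\hat a(y)$, $y\in\operatorname{supp}\mu$, are linearly independent. Our strong second-order condition is the following.

**(SSOC)** For every basic multiplier $\mu$ and every $u\ne0$ orthogonal to all $a(y)$, $y\in\operatorname{supp}\mu$,
$$\int\big[\langle H(y)u,u\rangle+\kappa_y(C(y)^*u)\big]\,d\mu(y)>0. \tag{3.3}$$

Under (EMFCQ), the multipliers supported in a given finite set form a polytope whose vertices are basic. In that case (SSOC) extends to all multipliers.

**Lemma 3.1 (curvature estimate).** *Let $g_k,g_k'\to g$ be nonpositive on $Y$. Let $y_k\in Y$ satisfy $g_k(y_k)=0$ and $y_k\to y$. If $t_k\downarrow0$ and $p_k:=\nabla(g_k'-g_k)(y_k)/t_k\to p$, then*
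$$\liminf_{k\to\infty}\,-2g_k'(y_k)/t_k^2\ \ge\ \kappa_y(p).$$

**Proof.** Fix $\delta>0$ and write $T:=T_{y,\delta}$ and $\sigma:=\sigma_{y,\delta}$. For small $r$ and large $k$, both $g_k-T$ and $g_k'-T$ are convex on $B_r(y)$. Put $\tilde p_k:=\nabla(g_k-T)(y_k)\to0$. For $z\in Y\cap B_r(y)$, convexity gives
$$0\ge g_k(z)\ge T(z)-T(y_k)+\langle\tilde p_k,z-y_k\rangle,$$
$$0\ge g_k'(z)\ge g_k'(y_k)+T(z)-T(y_k)+\langle\tilde p_k+t_kp_k,z-y_k\rangle .$$
By the first line, $y_k$ attains the maximum in (3.1) for $\tilde p_k$, and so $y_k-y\in\partial\sigma(\tilde p_k)$. The second line then yields
$$-g_k'(y_k)\ge\sigma(\tilde p_k+t_kp_k)-\sigma(\tilde p_k)-t_k\langle p_k,y_k-y\rangle. \tag{3.4}$$
Let $c<\kappa_{y,\delta}(p)$. For large $k$ we have $\langle\nabla^2\sigma(\cdot)p_k,p_k\rangle\ge c$ almost everywhere on a fixed ball about the origin, hence also in the sense of distributions. By mollification, $s\mapsto\sigma(\tilde p_k+sp_k)-cs^2/2$ is convex on $[0,t_k]$. The right-hand side of (3.4) is therefore at least $ct_k^2/2$. $\triangle$

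We will twice use the following observation. Let $\varphi_k,\varphi_k'\to\bar\varphi$ and $x_k,x_k'\to\bar x$, with $t_k:=|x_k'-x_k|>0$ and $(x_k'-x_k)/t_k\to u$. Let $g_k$ be the slack of $\varphi_k$ at $x_k$, and $g_k'$ the slack of $\varphi_k'$ at $x_k'$. Then $g_k,g_k'\to g$. If both $\|\varphi_k'-\varphi_k\|_1$ and $\psi_{\varphi_k'}(x_k')-\psi_{\varphi_k}(x_k)$ are $o(t_k)$, then integrating $\nabla_x\varphi_k$ along $[x_k,x_k']$ gives
$$\rho_k:=(g_k'-g_k)/t_k\to\langle a(\cdot),u\rangle\quad\text{in }\mathcal C^1(\Omega). \tag{3.5}$$

**Lemma 3.2 (uniform growth).** *Under (EMFCQ) and (SSOC) there is $\alpha>0$ with the following property. Let $\varphi,\varphi'$ be within $\alpha$ of $\bar\varphi$, and let $x,x'$ be within $\alpha$ of $\bar x$. Let $\mu$ be a multiplier of $\mathcal P(\varphi)$ at $x$ with at most $n+1$ atoms, let $x'$ be feasible for $\mathcal P(\varphi')$, and let $\|\varphi'-\varphi\|_1\le\alpha|x'-x|$. Then*
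$$\psi_{\varphi'}(x')-\psi_\varphi(x)-\int(\varphi'-\varphi)(x',\cdot)\,d\mu\ \ge\ \alpha|x'-x|^2. \tag{3.6}$$

**Proof.** Suppose that (3.6) fails for $\alpha=1/k$, and let $D_k<t_k^2/k$ be its left-hand side. Necessarily $t_k>0$. Passing to a subsequence, we may assume that $(x_k'-x_k)/t_k\to u$ and that the atoms and weights of $\mu_k$ converge. The limit $\mu$ is a multiplier at $\bar x$. By (2.1),
$$D_k=-\int g_k'\,d\mu_k+\int\big(\varphi_k(x_k',\cdot)-\varphi_k(x_k,\cdot)\big)d\mu_k=-\int g_k'\,d\mu_k+\frac{t_k^2}2\int\langle Hu,u\rangle\,d\mu+o(t_k^2).$$
Since $g_k'\le0$ on $Y$, both $D_k$ and $\int g_k'\,d\mu_k$ are $O(t_k^2)$. In particular (3.5) applies.

Let $y_k\to y$ be atoms whose weights have a positive limit. Then $\rho_k(y_k)=g_k'(y_k)/t_k\to0$, so $\langle a(y),u\rangle=0$. Moreover $\nabla\rho_k(y_k)\to C(y)^*u$. By Lemma 3.1, the left-hand side of (3.3) is at most $\liminf2D_k/t_k^2\le0$. This contradicts (SSOC). $\triangle$

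The following theorem is a variant, for minimizers and arbitrary compact index sets, of the strong stability results of Kojima [11] and Rückmann [20].

**Theorem 3.3 (characterization of stable uniqueness).** *Under (EMFCQ), the point $\bar x$ is stably unique if and only if (SSOC) holds. In this case there is $\ell$ such that*
$$|x(\varphi')-x(\varphi)|\le\ell\,\|\varphi'-\varphi\|_1^{1/2}\quad\text{for all }\varphi,\varphi'\text{ near }\bar\varphi. \tag{3.7}$$

**Proof.** Assume (SSOC). Lemma 3.2 with $\varphi=\varphi'=\bar\varphi$ gives $M_\gamma(\bar\varphi)=\{\bar x\}$ for small $\gamma$. By Lemma 2.2, for $\varphi$ near $\bar\varphi$ the set $M_\gamma(\varphi)$ is nonempty and consists of stationary points near $\bar x$. It is a singleton by Lemma 3.2 with $\varphi'=\varphi$.

Let $x:=x(\varphi)$ and $x':=x(\varphi')$ have multipliers $\mu$ and $\mu'$ with at most $n+1$ atoms. If $\|\varphi'-\varphi\|_1\le\alpha|x'-x|$, adding (3.6) to its symmetric counterpart gives
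$$2\alpha|x'-x|^2\le\int(\varphi'-\varphi)(x,\cdot)\,d\mu'-\int(\varphi'-\varphi)(x',\cdot)\,d\mu, \tag{3.8}$$
and the right-hand side is at most $2R\|\varphi'-\varphi\|_0$. Otherwise $|x'-x|<\|\varphi'-\varphi\|_1/\alpha$. In both cases (3.7) follows.

Conversely, let $\bar x$ be stably unique. Take $\mu$ and $u$ as in (SSOC), with $|u|=1$, and put $J:=\operatorname{supp}\mu$. We may assume that all the curvature terms in (3.3) are finite. Fix a small $\delta>0$ and take $g_\delta$ from Lemma 2.4 with $f_y=T_{y,\delta}$. Around the points $y\in J$ choose small disjoint closed balls $B_y$ on which $g_\delta=T_{y,\delta}$ and $\varepsilon$ is constant, and use them in (3.1). Choose cutoffs $\chi_y$ with disjoint supports that equal $1$ near $B_y$.

For each $y\in J$ choose $\tilde p_{y,k}\to0$ and $p_{y,k}\to C(y)^*u$ such that
$$\lambda_{y,k}:=\langle\nabla^2\sigma_{y,\delta}(\tilde p_{y,k})p_{y,k},p_{y,k}\rangle\to\kappa_{y,\delta}(C(y)^*u).$$
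Let $y_k\to y$ be the maximizer in (3.1) for $\tilde p_{y,k}$. It is unique because $\sigma_{y,\delta}$ is differentiable there. Define
$$\begin{aligned}\varphi_k(x,z):={}&\bar\varphi(x,z)+g_\delta(z)-g(z)-\delta\varepsilon(z)|x-\bar x|^2+\sum_{y\in J}\chi_y(z)\Big[\langle\tilde p_{y,k},z-y\rangle-\sigma_{y,\delta}(\tilde p_{y,k})\\&+\langle a(y)-a(y_k),x-\bar x\rangle+\langle u,x-\bar x\rangle\langle p_{y,k}-C(y_k)^*u,z-y_k\rangle\Big].\end{aligned}$$
The sum tends to zero in $\mathcal C^2$. For large $k$ we have $\psi_{\varphi_k}(\bar x)=\bar\psi$, and the slack $g_k$ of $\varphi_k$ at $\bar x$ is nonpositive on $Y$ and vanishes there exactly at the points $y_k$. Furthermore,
$$\nabla_x\varphi_k(\bar x,y_k)=a(y),\qquad \nabla_z\langle\nabla_x\varphi_k,u\rangle(\bar x,y_k)=p_{y,k}.$$
Thus $\bar x$ is stationary for $\mathcal P(\varphi_k)$. By Lemma 2.3 it is a local minimizer when $\delta$ is small and $k$ is large. Fix such a $k$.

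By (3.1), for every $p\in\mathbb R^q$,
$$\max_{z\in Y\cap B_y}\big\{g_k(z)+\langle p,z-y_k\rangle\big\}=\sigma_{y,\delta}(\tilde p_{y,k}+p)-\sigma_{y,\delta}(\tilde p_{y,k})-\langle p,y_k-y\rangle. \tag{3.9}$$
The right-hand side is $O(|p|^2)$. Taking for $p$ a small multiple of $z-y_k$ gives $g_k(z)\le-c|z-y_k|^2$ on $Y\cap B_y$ for some $c>0$.

Let $x_s:=\bar x+su+s^2\xi$ with $\xi\in\mathbb R^n$. By the last estimate, the maximizers of $\varphi_k(x_s,\cdot)$ on $Y\cap B_y$ are within $O(s)$ of $y_k$. At such points,
$$\varphi_k(x_s,z)-\varphi_k(x_s,y_k)=g_k(z)+s\langle p_{y,k},z-y_k\rangle+o(s^2).$$
Put $\beta_y:=\langle H(y_k)u,u\rangle-2\delta\varepsilon(y)+\lambda_{y,k}$. Then (3.9) yields
$$\max_{Y\cap B_y}\varphi_k(x_s,\cdot)\le\varepsilon(y)\bar\psi+s^2\big(\langle a(y),\xi\rangle+\beta_y/2\big)+o(s^2).$$

Since $\mu$ is basic, for every $\tau>0$ we can choose $(\xi,\xi_0)\in\mathbb R^n\times\mathbb R$ with
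$$\langle a(y),\xi\rangle+\beta_y/2=\varepsilon(y)\xi_0-\tau\quad\text{for all }y\in J.$$
For small $s$ the point $x_s$ is then feasible and $\psi_{\varphi_k}(x_s)\le\bar\psi+s^2\xi_0$. Hence $0\le\xi_0=\int(\beta_y/2+\tau)\,d\mu(y)$. Letting $\tau\downarrow0$ and then $k\to\infty$ shows that the left-hand side of (3.3) is at least $2\delta$. $\triangle$

## 4 Characterization of Full Stability

What separates (3.7) from a Lipschitzian estimate is the way in which active indices can multiply under perturbation.

**Definition 4.1 (splittings).** *A tuple $(\eta_1,\dots,\eta_r)$ of unit vectors in $\mathbb R^q$, with $r\ge0$, is a SPLITTING at $y\in A$ if there are functions $g_k\to g$, nonpositive on $Y$, and distinct zeros $y_k^0,\dots,y_k^r\in Y$ of $g_k$, all tending to $y$, such that*
$$\frac{y_k^i-\check y_k^i}{|y_k^i-\check y_k^i|}\to\eta_i,\qquad i=1,\dots,r,$$
*where $\check y_k^i$ is a point nearest to $y_k^i$ among $y_k^0,\dots,y_k^{i-1}$.*

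The empty tuple is always a splitting, and initial segments of splittings are splittings.

Like the curvature, the splittings at $y$ depend on $g$ only through $\nabla g(y)$ and $\nabla^2g(y)$. Indeed, let $f$ be nonpositive on $Y$ and have the same second-order Taylor polynomial at $y$ as $g$. If $r_k\downarrow0$ slowly enough, then the functions $f+\chi((\cdot-y)/r_k)(g_k-f)$ tend to $f$, are nonpositive on $Y$, and vanish at the points $y_k^i$.

Our *Haar condition* is the following.

**(HC)** Let $J\subset A$ be a finite set containing the support of a multiplier at $\bar x$. For each $y\in J$ let $(\eta_{y,1},\dots,\eta_{y,r_y})$ be a splitting at $y$. If $|J|+\sum_yr_y\le n+1$, then the family
$$\hat a(y),\quad (C(y)\eta_{y,i},0)\qquad(y\in J,\ 1\le i\le r_y) \tag{4.1}$$
is linearly independent in $\mathbb R^{n+1}$.

**Theorem 4.2 (full stability without nondegeneracy).** *Let $\bar x$ be a stationary point of $\mathcal P(\bar\varphi)$. The following are equivalent.*

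(i) *The point $\bar x$ is fully stable for every $\mathcal C^2$-smooth parameterization.*

(ii) *The point $\bar x$ is stably unique, and there is $\ell$ such that for all $\varphi,\varphi'$ near $\bar\varphi$*
$$|x(\varphi')-x(\varphi)|+|m_\gamma(\varphi')-m_\gamma(\varphi)|\le\ell\,\|\varphi'-\varphi\|_1 .$$

(iii) *The point $\bar x$ is stably unique, and there is a nondecreasing function $\omega$ with $\omega(s)=o(\sqrt s)$ as $s\downarrow0$ such that $|x(\varphi')-x(\varphi)|\le\omega(\|\varphi'-\varphi\|_2)$ for all $\varphi,\varphi'$ near $\bar\varphi$.*

(iv) *Conditions (EMFCQ), (SSOC) and (HC) hold.*

In the proof, $\delta_z$ is the unit mass at $z$. With the points in Definition 4.1 we associate the *elementary measures*
$$\delta_{y_k^0}\qquad\text{and}\qquad\big(\delta_{y_k^i}-\delta_{\check y_k^i}\big)\big/|y_k^i-\check y_k^i|,\quad i=1,\dots,r. \tag{4.2}$$
They form a basis of the signed measures on these points. The integrals of $\hat a$ against them converge to $\hat a(y)$ and $(C(y)\eta_i,0)$, respectively.

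**Proof of (iv)$\Rightarrow$(ii).** Stable uniqueness follows from Theorem 3.3. By (2.2), the estimate for $m_\gamma$ follows from the estimate for $x(\cdot)$. Suppose that the latter fails. Then there are sequences $\varphi,\varphi'\to\bar\varphi$ whose solutions $x,x'$ satisfy
$$t:=|x'-x|>0,\qquad \|\varphi'-\varphi\|_1=o(t).$$
We suppress the sequence index and pass to subsequences whenever needed.

Let $\mu,\mu'$ be multipliers at $x,x'$ with at most $n+1$ atoms. We may assume that $(x'-x)/t\to u$ and that the atoms and weights of $\mu$ converge, giving a multiplier $\bar\mu$ at $\bar x$. Denote the two slacks by $f$ and $f'$. By (2.2) and (3.5),
$$\rho:=(f'-f)/t\to\langle a(\cdot),u\rangle\ \text{ in }\mathcal C^1,\qquad \rho\le0\ \text{ on }\operatorname{supp}\mu,\qquad \rho\ge0\ \text{ on }\operatorname{supp}\mu'. \tag{4.3}$$
Since $\int a\,d\bar\mu=0$, it follows that $\langle a(y),u\rangle=0$ on $\operatorname{supp}\bar\mu$.

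*Step 1: the multipliers are far apart.* Adjoin a point $*$ to $Y$, and put $d(y,z):=\min\{|y-z|,1\}$ and $d(y,*):=1$. Functions are extended by zero at $*$, and $\delta_*:=0$. For a finitely supported signed measure $\nu$ on $Y$, let $\|\nu\|$ be the supremum of $\int h\,d\nu$ over the functions $h$ that are $1$-Lipschitzian for $d$ on $Y\cup\{*\}$. Then $|\int h\,d\nu|\le2\|h\|_1\|\nu\|$ for $h\in\mathcal C^1(\Omega)$.

Put $\nu:=\mu'-\mu$ and $m:=\|\nu\|$. From (3.8) we get $2\alpha t^2\le\|\varphi'-\varphi\|_1(2m+Rt)$, and hence $t=o(m)$. Subtracting the two systems (2.1) gives $\int(\nabla_x\varphi(x,\cdot),\varepsilon)\,d\nu=O(t)$. Since $\nabla_x\varphi(x,\cdot)\to a$ in $\mathcal C^1$, this and (4.3) imply
$$\int\hat a\,d\nu=o(m),\qquad\int\rho\,d\nu=o(m). \tag{4.4}$$

*Step 2: selection of well-separated indices.* Balance $\nu$ by a mass at $*$, and transport its negative part optimally to its positive part. By Kantorovich–Rubinstein duality [22, Theorem 1.14], the optimal cost is $\|\nu\|$. Thus
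$$\nu=\sum_j\pi_j(\delta_{z_j'}-\delta_{z_j}),\qquad \sum_j\pi_jl_j=m,\qquad l_j:=d(z_j,z_j')>0,$$
with at most $(n+2)^2$ terms. Here $0<\pi_j\le R$, $z_j\in\operatorname{supp}\mu\cup\{*\}$ and $z_j'\in\operatorname{supp}\mu'\cup\{*\}$. By the signs in (4.3) and by (4.4),
$$\sum_j\pi_j\big(|\rho(z_j)|+|\rho(z_j')|\big)=\int\rho\,d\nu=o(m).$$
Discard the terms with $\pi_jl_j=o(m)$. The remaining terms satisfy $\pi_jl_j\ge cm$ for some $c>0$, and therefore
$$t+|\rho(z_j)|+|\rho(z_j')|=o(l_j). \tag{4.5}$$

Go through the endpoints in $Y$ of the remaining terms in the order of nondecreasing $l_j$. If an endpoint of the $j$th term is within $o(l_j)$ of a point already kept, move it to that point. Otherwise keep it. In the latter case, along a subsequence, its distance from all points kept earlier is at least a fixed positive multiple of $l_j$. Because of the ordering, the same is true of its distance from all points kept later. The resulting measure $\tilde\nu$ is supported on the kept points and satisfies $\|\tilde\nu-\nu\|=o(m)$.

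For each $y\in\operatorname{supp}\bar\mu$ that is not a limit of kept points, also keep one atom of $\mu$ tending to $y$. The value of $\rho$ at this atom tends to $\langle a(y),u\rangle=0$.

Let $Z$ be the set of all kept points. For $z\in Z$ let $d_z$ be the $d$-distance from $z$ to the rest of $Z\cup\{*\}$. From (4.4) and (4.5) we obtain
$$t+|\rho(z)|=o(d_z)\ \text{ for all } z\in Z,\qquad \tilde\nu\ne0,\qquad\int\hat a\,d\tilde\nu=o(\|\tilde\nu\|). \tag{4.6}$$

*Step 3: the selected indices can be made active together.* Define
$$\tilde g:=f+(f'-f)\sum_{z\in Z\cap\operatorname{supp}\mu'}\chi\Big(\frac{\cdot-z}{d_z}\Big).$$
The cutoffs have disjoint supports, so $\tilde g$ is pointwise a convex combination of $f$ and $f'$. It is thus nonpositive on $Y$, and it vanishes on $Z$.

On the support of the cutoff at $z$ we have $|f'-f|=t|\rho|=O(td_z)$ and $|\nabla(f'-f)|=O(t)$. The corresponding term therefore has $\mathcal C^2$-norm $O(\|f'-f\|_2+t/d_z)$, which tends to zero. Hence $\tilde g\to g$.

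*Step 4: violation of (HC).* Let $J\subset A$ be the set of limits of the points of $Z$. It contains $\operatorname{supp}\bar\mu$. By Step 3, the points tending to a given $y\in J$, taken in any order, generate a splitting at $y$ along a subsequence. Let $e_1,\dots,e_N$ be all the resulting elementary measures, and let $V_1,\dots,V_N$ be the corresponding vectors (4.1).

Write $\tilde\nu=\sum c_ie_i$. Since $\|e_i\|\le1$, we have $\|\tilde\nu\|\le\sum|c_i|$. Dividing the last relation in (4.6) by $\sum|c_i|$ and passing to the limit shows that the $V_i$ are linearly dependent. The first relation in (4.6) gives $\int\rho\,de_i\to0$. Hence all the $V_i$ lie in the $n$-dimensional subspace $(u,0)^\perp$.

Now reorder the $V_i$. List first the vectors $\hat a(y)$ on the support of a basic multiplier carried by $J$, then the other $\hat a(y)$, and then the vectors of each splitting in their given order. The shortest dependent initial segment has at most $n+1$ elements and contains the whole first group. It is a family of the form (4.1), which contradicts (HC). $\triangle$

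**Proof of (ii)$\Rightarrow$(i).** For any parameterization, the mapping $(w,v)\mapsto\varphi_{w,v}$ is continuous into $\mathcal C^2$ and locally Lipschitzian into $\mathcal C^1$. $\triangle$

For the remaining two implications we note that each of (i) and (iii) implies (EMFCQ). Either assertion provides feasible points $x_s$ of $\mathcal P(\bar\varphi+s(1-\varepsilon))$ with $|x_s-\bar x|=o(\sqrt s)$ as $s\downarrow0$. If (EMFCQ) fails, then $\int a\,d\lambda=0$ for a finitely supported probability measure $\lambda$ on $A\cap Y_1$. Integrating the constraints against $\lambda$ gives $s=O(|x_s-\bar x|^2)$, a contradiction.

**Proof of (i)$\Rightarrow$(iii).** The constant parameterization gives $\gamma$ with $M_\gamma(\bar\varphi)=\{\bar x\}$, so Lemma 2.2(iii) applies. Suppose that (iii) fails for every linear $\omega$. Then there are $\varphi_k,\varphi_k'$ and points $x_k\in M_\gamma(\varphi_k)$, $x_k'\in M_\gamma(\varphi_k')$ with
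$$t_k:=|x_k'-x_k|>0,\qquad\|\varphi_k-\bar\varphi\|_2\le8^{-k},\qquad\|\varphi_k'-\varphi_k\|_2\le8^{-k}t_k/k .$$
This includes the case of nonuniqueness, in which $\varphi_k'=\varphi_k$. Take a smooth function $\zeta$ supported in $(1/2,2)$ with $\zeta(1)=1$, and put
$$\Phi(\cdot,\cdot,w):=\bar\varphi+\sum_k\zeta(2^kw_1)\Big[\varphi_k-\bar\varphi+w_2\frac{k}{t_k}(\varphi_k'-\varphi_k)\Big],\qquad w\in\mathbb R^2 .$$
On bounded sets the $k$th term has $\mathcal C^2$-norm $O(2^{-k})$, so $\Phi$ is a $\mathcal C^2$-smooth parameterization. It equals $\varphi_k$ at $w=(2^{-k},0)$ and $\varphi_k'$ at $w=(2^{-k},t_k/k)$.

Let $\gamma'$ be the radius given by full stability for $\Phi$. By Lemma 2.2(iii), $M_\gamma$ and $M_{\gamma'}$ coincide near $\bar\varphi$. Thus parameters tending to zero, at distance $t_k/k$ from each other, have solutions at distance $t_k$. This contradicts (i). $\triangle$

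**Proof of (iii)$\Rightarrow$(iv).** We already have (EMFCQ), and Theorem 3.3 gives (SSOC). Suppose that a family (4.1) with $N\le n+1$ members is dependent.

*Step 1: exact dependence in a nearby problem.* We claim that arbitrarily near $\bar\varphi$ there are $\varphi$ and an $N$-point set $Z\subset Y$ with the following properties:

(a) $\psi_\varphi(\bar x)=\bar\psi$, and the slack of $\varphi$ at $\bar x$ vanishes on $Z$ and is at most $-c\operatorname{dist}(\cdot,Z)^2$ on $Y$ for some $c>0$;

(b) $\mathcal P(\varphi)$ has a multiplier $\mu$ at $\bar x$ with support $Z$;

(c) $\int(\nabla_x\varphi(\bar x,\cdot),\varepsilon)\,d\nu=0$ for a signed measure $\nu\ne0$ on $Z$.

Let the functions $g_{y,k}$ realize the splitting at $y\in J$. Using cutoffs $\chi_y$ with disjoint supports that equal $1$ near $y$, put $g_k:=g+\sum_y\chi_y(g_{y,k}-g)$. These functions realize all the splittings at once. List the corresponding zeros as $Z_k=\{z_k^1,\dots,z_k^N\}$, keeping the order within each splitting. Let $e_k^1,\dots,e_k^N$ be the elementary measures and $V_1,\dots,V_N$ the vectors (4.1).

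For some $i$ we have $V_i=\sum_{j<i}c_jV_j$. Put $\nu_k:=e_k^i-\sum_{j<i}c_je_k^j$. Then $b_k:=\int a\,d\nu_k\to0$, and $\int\varepsilon\,d\nu_k=0$ for large $k$.

If $e_k^i$ is a difference quotient in (4.2), let $d_k$ be its denominator, so that $\nu_k(\{z_k^i\})=1/d_k$. Otherwise $\nu_k(\{z_k^i\})=1$, and we let $d_k$ be a small fixed number. In both cases the points $z_k^j$ with $j<i$ are at distance at least $d_k$ from $z_k^i$ for large $k$. Define
$$\varphi_k(x,y):=\bar\varphi(x,y)+g_k(y)-g(y)-\frac{\langle b_k,x-\bar x\rangle}{\nu_k(\{z_k^i\})}\,\chi\Big(\frac{x-\bar x}{d_k}\Big)\chi\Big(\frac{y-z_k^i}{d_k}\Big).$$
The last term has $\mathcal C^2$-norm $O(|b_k|)$. Hence $\varphi_k\to\bar\varphi$, and by construction $\int\nabla_x\varphi_k(\bar x,\cdot)\,d\nu_k=0$.

Take a multiplier at $\bar x$ supported in $J$ and move its weights to the corresponding points $y_k^0$. Add the weight $1/k$ at every point of $Z_k$, and normalize the result to a measure $\mu_k$ with $\int\varepsilon\,d\mu_k=1$. Then $v_k:=\int\nabla_x\varphi_k(\bar x,\cdot)\,d\mu_k\to0$. For large $k$, the function
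$$\varphi(x,y):=\varphi_k(x,y)-\varepsilon(y)\langle v_k,x-\bar x\rangle-\frac1k\prod_{z\in Z_k}|y-z|^2$$
has properties (a)–(c) with $Z=Z_k$, $\mu=\mu_k$ and $\nu=\nu_k$.

*Step 2: square-root behavior.* Fix such a $\varphi$ so close to $\bar\varphi$ that (iii) and Lemma 2.3 apply in a neighborhood of it. Write $\mu_z,\nu_z$ for the weights. Scale $\nu$ so that $\mu':=\mu+\nu\ge0$, and pick $z_0\in Z$ with $\nu_{z_0}\ne0$.

By (b) and (c), the vectors $(\nabla_x\varphi(\bar x,z),\varepsilon(z))$, $z\in Z$, span a proper subspace of $\mathbb R^{n+1}$ containing $(0,1)$. Hence some unit vector $u$ is orthogonal to all $\nabla_x\varphi(\bar x,z)$, $z\in Z$. Put $x_t:=\bar x+tu$.

Around the points $z\in Z$ choose small disjoint closed balls $B_z$ on which $\varepsilon$ is constant, and cutoffs $\chi_z$ with disjoint supports that equal $1$ on $B_z$. For $y\in Y\cap B_z$, property (a) gives
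$$\varphi(x_t,y)-\varepsilon(z)\bar\psi\le-c|y-z|^2+O(t|y-z|)+O(t^2),$$
and the left-hand side is $O(t^2)$ at $y=z$. A maximizer $z_t$ of $\varphi(x_t,\cdot)$ on $Y\cap B_z$ therefore satisfies
$$|z_t-z|=O(t),\qquad \varphi(x_t,z_t)-\varepsilon(z)\bar\psi=O(t^2).$$
Since $\int\nabla_x\varphi(\bar x,\cdot)\,d\mu'=0$, it follows that
$$b_t:=-\frac1{\nu_{z_0}}\sum_{z\in Z}\mu_z'\nabla_x\varphi(x_t,z_t)=O(t).$$
Define
$$\varphi_t(x,y):=\varphi(x,y)+\big(\chi_{z_0}(y)-\mu_{z_0}\varepsilon(y)\big)\langle b_t,x-\bar x\rangle,$$
$$\varphi_t'(x,y):=\varphi_t(x,y)-\sum_{z\in Z}\big(\varphi_t(x_t,z_t)-\varepsilon(z)\bar\psi\big)\chi_z(y).$$
Both functions tend to $\varphi$ as $t\downarrow0$, and $\|\varphi_t'-\varphi_t\|_2=O(t^2)$.

The measure $\mu$ is a multiplier of $\mathcal P(\varphi_t)$ at $\bar x$. For small $t$, the function $\varphi_t'(x_t,\cdot)-\bar\psi\varepsilon$ is nonpositive on $Y$ and vanishes at the points $z_t$, at least one of which lies in $Y_0$. Moreover,
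$$\sum_{z\in Z}\mu_z'\nabla_x\varphi_t'(x_t,z_t)=-\nu_{z_0}b_t+(\mu_{z_0}'-\mu_{z_0})b_t=0 .$$
Thus $\sum_z\mu_z'\delta_{z_t}$ is a multiplier of $\mathcal P(\varphi_t')$ at $x_t$. Lemma 2.3 gives $x(\varphi_t)=\bar x$ and $x(\varphi_t')=x_t$. Now (iii) yields $t\le\omega(O(t^2))=o(t)$, a contradiction. This completes the proof of Theorem 4.2. $\triangle$

Theorems 3.3 and 4.2 together rule out intermediate rates.

**Corollary 4.3 (Lipschitz–Hölder alternative).** *Let (EMFCQ) and (SSOC) hold. If (HC) holds, then $x(\cdot)$ is Lipschitz continuous near $\bar\varphi$ with respect to $\|\cdot\|_1$. If (HC) fails, then $x(\cdot)$ satisfies (3.7), but on no neighborhood of $\bar\varphi$ is it Hölder continuous with an exponent greater than $1/2$, even with respect to $\|\cdot\|_2$.*

## 5 Explicit Conditions and Minimax Problems

We now calculate curvatures and splittings. Suppose that near $y\in A$ the set $Y$ is the image of a convex polyhedral cone $P\subset\mathbb R^q$ under a local $\mathcal C^2$-diffeomorphism $h$ with $h(0)=y$. We normalize $h$ so that $\nabla h(0)=I$, and put
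$$K:=P\cap\nabla g(y)^\perp,\qquad L_y:=P\cap(-P),\qquad Q_y:=-\nabla^2(g\circ h)(0).$$
Since $y$ maximizes $g$ on $Y$, the form $Q_y$ is nonnegative on $K$. We call $y$ *regular* if such a representation exists and $Q_y$ is positive semidefinite on $K-K$. In that case we define the subspace
$$D_y:=\{\eta\in K-K\mid\langle Q_y\eta,\eta\rangle=0\}.$$

Every active index is regular if $Y$ is a $\mathcal C^2$-submanifold with or without boundary, because then $K-K=K\cup(-K)$. An index is also regular if, near it, $Y$ is a convex polyhedron and $g$ is concave. No nonsingularity of $Q_y$ is required.

**Proposition 5.1 (splittings and curvature at regular indices).** *If $y\in A$ is regular, then the splittings at $y$ are exactly the finite tuples of unit vectors in $D_y$, and*
$$\kappa_y(p)=\sup\big\{2\langle p,\eta\rangle-\langle Q_y\eta,\eta\rangle\ \big|\ \eta\in L_y\big\}. \tag{5.1}$$

**Proof.** Write $Q,L,D$ for $Q_y,L_y,D_y$. We begin with an observation. Let $\xi_k\to0$ be local maximizers on $P$ of smooth functions whose gradients at $\xi_k$ tend to $\nabla g(y)$. Then $\xi_k\in K$ for large $k$. Indeed, these gradients lie in $N_P(\xi_k)$, and $P$ has only finitely many normal cones. Hence eventually $\nabla g(y)\in N_P(\xi_k)\subset\xi_k^\perp$.

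Let $\eta$ be a vector of a splitting. It is the limiting direction of $\xi_k'-\xi_k$, where $h(\xi_k)$ and $h(\xi_k')$ are zeros of $g_k$. By the observation, $\eta\in K-K$. The function $g_k\circ h$ vanishes at $\xi_k$ and $\xi_k'$ and is nonpositive at their midpoint, so $\langle Q\eta,\eta\rangle\le0$. Thus $\eta\in D$.

Conversely, let $\eta_1,\dots,\eta_r\in D$ be unit vectors, and fix $\delta>0$. Put
$$G(\xi):=\langle\nabla g(y),\xi\rangle-\tfrac12\langle Q\xi,\xi\rangle-\delta|\xi|^2 .$$
Lemma 2.4 with $J=\{y\}$ gives $g_\delta$ such that $g_\delta\circ h=G$ on a closed ball $B$ about the origin. For $\xi^0\in\operatorname{ri}K$ and $s>0$ put
$$\tilde G(\xi):=\langle\nabla g(y),\xi\rangle-\tfrac12\langle Q(\xi-\xi^0),\xi-\xi^0\rangle-\delta\Big(1-\chi\Big(\frac{\xi-\xi^0}s\Big)\Big)|\xi-\xi^0|^2 .$$
As $(\xi^0,s)\to0$, we have $\tilde G\to G$ in $\mathcal C^1$, while the second derivatives of $\tilde G-G$ are $O(\delta)$. By the observation, the maximizers of $\tilde G$ on $P\cap B$ eventually lie in $K$, where $\tilde G\le0$. Hence $\tilde G\le0$ on $P\cap B$, with equality on $\xi^0+D$ near $\xi^0$.

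Add to $g_\delta$ the function $(\tilde G-G)\circ h^{-1}$, multiplied by a fixed cutoff that equals $1$ on $h(B)$. For small $(\xi^0,s)$ the result is within $O(\delta)$ of $g$ and is nonpositive on $Y$. For small $\tau>0$ it vanishes at the points $h(\xi^0),\dots,h(\xi^r)\in Y$, where $\xi^i:=\xi^{i-1}+\tau^i\eta_i$. The nearest predecessor of $h(\xi^i)$ is $h(\xi^{i-1})$. Letting $\delta\downarrow0$, with $\xi^0,s,\tau$ sufficiently small, shows that $(\eta_1,\dots,\eta_r)$ is a splitting.

To prove (5.1), fix $\delta>0$ and put $F_{\tilde p}(\xi):=T_{y,\delta}(h(\xi))+\langle\tilde p,h(\xi)-y\rangle$. Then $\nabla^2F_0(0)=-Q-2\delta I$. Suppose that $\sigma_{y,\delta}$ has a second-order expansion at a point $\tilde p$ near the origin, and let $h(\xi)$ be the maximizer for $\tilde p$. For $\eta\in L$ we have $\langle\nabla F_{\tilde p}(\xi),\eta\rangle=0$. Testing the maximum in $\sigma_{y,\delta}(\tilde p+tp')$ at $h(\xi+t\eta)$ gives
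$$\langle\nabla^2\sigma_{y,\delta}(\tilde p)p',p'\rangle\ge2\langle p',\nabla h(\xi)\eta\rangle+\langle\nabla^2F_{\tilde p}(\xi)\eta,\eta\rangle .$$
Consequently,
$$\kappa_{y,\delta}(p)\ge\max_{\eta\in L}\big\{2\langle p,\eta\rangle-\langle(Q+2\delta I)\eta,\eta\rangle\big\}. \tag{5.2}$$

Now take a small $\tilde p$ in the relative interior of the polar cone $P^*$. The origin is then the only maximizer of $F_{\tilde p}$ in (3.1), and $\nabla F_{\tilde p}(0)\in\operatorname{ri}P^*$. For nearby parameters, the gradient at a maximizer $\xi$ lies in $(\operatorname{ri}P^*)\cap\xi^\perp$, which forces $\xi\in L$. On $L$ the Hessian is negative definite. By the implicit function theorem, $\sigma_{y,\delta}$ is $\mathcal C^2$-smooth near $\tilde p$, and
$$\langle\nabla^2\sigma_{y,\delta}(\tilde p)p,p\rangle=\max_{\eta\in L}\big\{2\langle p,\eta\rangle+\langle\nabla^2F_{\tilde p}(0)\eta,\eta\rangle\big\}.$$
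Letting $\tilde p\to0$ gives equality in (5.2). Taking the supremum over $\delta$ proves (5.1). $\triangle$

**Theorem 5.2 (explicit characterization of full stability).** *Let $\bar x$ be stationary and let all active indices be regular, as is the case when $Y$ is a compact $\mathcal C^2$-submanifold with or without boundary. Then $\bar x$ is fully stable for every $\mathcal C^2$-smooth parameterization if and only if (EMFCQ) holds, (SSOC) holds with the curvature (5.1), and every finite set $J\subset A$ containing the support of a multiplier has the following properties.*

(a) *If $|J|\le n+1$, then the vectors $\hat a(y)$, $y\in J$, are linearly independent.*

(b) *If $|J|=n$, then $C(y)\eta\notin\operatorname{span}\{a(z)\mid z\in J\}$ whenever $y\in J$ and $0\ne\eta\in D_y$.*

(c) *If $|J|\le n-1$, then $D_y=\{0\}$ for all $y\in J$.*

**Proof.** By Theorem 4.2 and Proposition 5.1, it suffices to show that (HC) is equivalent to (a)–(c). Since $J$ carries a multiplier, $\operatorname{span}\hat a(J)=\operatorname{span}a(J)\times\mathbb R$.

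Applying (HC) with empty splittings gives (a). Using the splitting $(\eta)$ at one index gives (b), and using $(\eta,\eta)$ gives (c).

Conversely, a family in (HC) with only empty splittings is independent by (a). If some splitting is nonempty, then (c) forces $|J|=n$, so the family contains exactly one splitting vector. It is independent by (a) and (b). $\triangle$

In the setting of Theorem 5.2, suppose that some multiplier has at most $n-2$ atoms. Then (c) applies to every active index and says that $Q_y$ is positive definite on $K-K$. This is the strong second-order condition for the inner maximization problem, and it forces $A$ to be finite. In this case the nondegeneracy that underlies local reduction is therefore necessary. In general it is not, as the next example shows.

**Example 5.3 (a continuum of degenerate active indices).** Let $Y=Y_0$ be the unit sphere in $\mathbb R^n$, $n\ge2$. Let $\bar\varphi(x,y)=\langle x,y\rangle$ and $\bar x=0$. Then $A=Y$, $C(y)=I$, $Q_y=0$ and $L_y=D_y=y^\perp$. By (5.1), $\kappa_y(u)=\infty$ for $0\ne u\perp y$, so (SSOC) holds.

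Every multiplier has at least two atoms, and the two-point supports are the antipodal pairs. For $n=2$, property (a) holds because no three points of a circle are collinear. Property (b) holds because $\eta\perp y$, and (c) is vacuous. Thus for $n=2$ the origin is fully stable for every $\mathcal C^2$-smooth parameterization, although local reduction, nondegeneracy and the Nürnberger condition all fail.

For $n\ge3$ an antipodal pair violates (c). The exponent $1/2$ in Corollary 4.3 is then sharp.

Finally we return to (1.1). Identify $\{1,\dots,m\}$ with a finite set $Y=Y_0$. All curvatures vanish, all splittings are empty, and (EMFCQ) is vacuous. Replacing $\varphi_i$ by $\varphi_i-\langle\bar v,\cdot\rangle$, we obtain the following from Theorem 4.2.

**Corollary 5.4 (finite minimax problems).** *Let $\varphi_1,\dots,\varphi_m$ be $\mathcal C^2$-smooth, and let $\bar v$ lie in the convex hull of the gradients active at $\bar x$. Then $\bar x$ is a fully stable local minimizer of $\max_i\varphi_i-\langle\bar v,\cdot\rangle$ for every $\mathcal C^2$-smooth parameterization if and only if both of the following hold.*

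(a) *Every family of at most $n+1$ active gradients whose convex hull contains $\bar v$ is affinely independent.*

(b) *For every representation $\bar v=\sum_ip_i\nabla\varphi_i(\bar x)$ as a convex combination of active gradients, the matrix $\sum_ip_i\nabla^2\varphi_i(\bar x)$ is positive definite on*
$$\{u\in\mathbb R^n\mid\langle\nabla\varphi_i(\bar x)-\bar v,u\rangle=0\ \text{ whenever }p_i>0\}.$$

Under the nondegeneracy assumption of [16, Theorem 6.2], property (a) is automatic, the vector $p$ is unique, and (b) is the criterion of that theorem.

Corollary 5.4 also decides all degenerate cases. For instance, consider $\max_i|x_i|+|x|^2$, written as the maximum of the $2n$ functions $\pm x_i+|x|^2$, with $\bar x=\bar v=0$. This problem is degenerate for $n\ge2$, and it always satisfies (b). It satisfies (a) for $n=2$. It violates (a) for $n\ge3$, because the four gradients of $\pm x_1$ and $\pm x_2$ are coplanar.
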